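# Sharp Conditions for Variable Selection with Automatically Detrended Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xi (2023) showed that LASSO and adaptive LASSO select the right variables when each predictor is first detrended by Hamilton's (2018) regression. With a growing number of predictors, her result rests on an unverified assumption about the detrending errors and allows only polynomially many predictors. I remove this assumption for linear processes with unit roots, near-unit roots or polynomial trends, and I find the exact order of the signal strength that LASSO needs. Suppose there are $T$ observations and $n$ predictors, of which $s$ are relevant. With sub-Gaussian shocks and an outcome of unit scale, the threshold for the smallest coefficient is $\sqrt{\log n/T}+s/T$. For coefficients of comparable size, the required sample size is of order $s\log n+s^{3/2}$. Adaptive LASSO attains the same rates without the irrepresentable condition. The second term is a real cost of detrending: in a noiseless example, LASSO fails at every penalty level although it would succeed with the true cyclical components.

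**Keywords:** Hamilton Filter, Generated Regressors, Unit Roots, LASSO, Adaptive LASSO, Sign Consistency.

## 1 Introduction

Forecasters who apply machine learning to a large macroeconomic panel must first remove trends whose form they do not know. Xi (2023) proposed treating every series alike. Following Hamilton (2018), she runs the OLS regression

$$z_{it}=\hat\alpha_{i0}+\hat\alpha_{i1}z_{i,t-h}+\cdots+\hat\alpha_{ip}z_{i,t-h-p+1}+\hat x_{it},\qquad t=1,\dots,T, \tag{1}$$

for each of $n$ series and uses the residuals as predictors. She proves sign consistency of LASSO for fixed $n$. Building on Medeiros and Mendes (2016), she also proves it for adaptive LASSO when $n$ and the number $s$ of relevant predictors grow.

The second theorem does not settle how large a problem the method can handle. It assumes bounds on the maximum and on the cross-sectional sum of the detrending errors, and it assumes that suitable weights are available. If the products of predictors and regression errors have $m$ moments, it requires the smallest coefficient to be of larger order than $n^{1/m}\sqrt{s/T}$, so $n$ must be polynomial in $T$. It also requires sample covariances to be accurate to order $1/s$, which ordinarily means $s=O(\sqrt T)$.

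This paper works from primitive conditions. Section 2 gives a tail bound for the detrending error that is uniform over all non-explosive autoregressive roots. Section 3 shows that, with sub-Gaussian shocks, both estimators recover coefficients of size

$$\sqrt{\frac{\log n}{T}}+\frac sT$$

relative to the scale of the outcome. Thus $n$ may grow exponentially and $s$ may be as large as a small multiple of $T^{2/3}$. With finitely many moments and $s=o(\sqrt T)$, the corresponding size is $n^{1/m}/\sqrt T$. Section 4 shows that neither term in the display can be improved for LASSO. The term $s/T$ arises because the detrending errors of independent series can share a bias, which accumulates across predictors.

Apart from Xi (2023), the closest work is Hamilton, Ma and Xi (2026). They give conditions under which the mean squared detrending error vanishes uniformly across series, as needed for principal components. Lee et al. (2022), Mei and Shi (2024) and Chen et al. (2026) study penalized regression on nonstationary predictors in levels, which is a different model. For observed regressors, sign consistency is treated by Zhao and Yu (2006), Zou (2006) and, with dependent data, Han and Tsay (2020). Wainwright (2009a) found the sample size $s\log n$ for independent Gaussian observations. The bias in Section 4 is related to that of Nickell (1981). Mikusheva and Sølvsten (2023) find a bias proportional to the number of regressors over $T$ from another source, weak exogeneity.

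## 2 Detrending Many Variables

Fix $h,p\ge1$ and a constant $K\ge1$, and let $L$ be the lag operator. I write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $l_1$ and supremum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Series $i$ is driven by a stationary process $e_{it}$, and $u_t$ is the regression error of Section 3. The model may change with $T$.

**Assumption (DGP).**

(i) *The process $(e_{1t},\dots,e_{nt},u_t)$ is weakly stationary. Its entries lie in the closed linear span of countably many independent variables $\varepsilon_k$ with mean zero and variance one.*

(ii) *Either* (G) $\sup_kE\exp(\varepsilon_k^2/K)\le2$, *or* (M) $\sup_kE|\varepsilon_k|^{2m}\le K$ *for some $m>2$.*

(iii) *For each $i$, $\sum_l|E e_{it}e_{i,t-l}|\le K$, and the spectral density of $e_{it}$ is at least $1/K$.*

**Assumption (TREND).** *Each series $(z_{it})_{t\in\mathbb Z}$ is of one of two types.*

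(I) *There is a real polynomial $\phi_i(L)=\prod_{j=1}^p(1-\rho_{ij}L)$ with all $|\rho_{ij}|\le1$. Write $\phi_i=\Lambda_i\phi_i^\circ$, where $\Lambda_i$ collects the $d_i$ factors with $|\rho_{ij}|=1$. Then*
$$\Lambda_i(L)z_{it}=\mu_i+\phi_i^\circ(L)^{-1}e_{it},$$
*with arbitrary $\mu_i$ and arbitrary initial values.*

(II) *$z_{it}=Q_i(t)+e_{it}$, where $Q_i$ is a polynomial of degree $1\le d_i\le p$. In absolute value, its coefficients are at most $K$ and its leading coefficient is at least $1/K$. Here I set $\Lambda_i=(1-L)^{d_i}$, $\rho_{ij}=0$ and $\phi_i=1$.*

Type I includes stationary series, integrated series with drift, seasonal unit roots, and roots that approach the unit circle at any speed. The series may be cointegrated. Since $e_{it}$ may be serially correlated, regression (1) need not be correctly specified.

Consider the filters $1-L^ha(L)$ with $\deg a<p$ that are divisible by $\Lambda_i$. Each makes $z_{it}$ stationary. The cyclical component $x_{it}$ is the demeaned output with the smallest variance. This is the population forecast error of Hamilton (2018).

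Let $X_i$ and $\hat X_i$ stack $x_{it}$ and $\hat x_{it}$ over $t=1,\dots,T$, and put $V_i=X_i-\hat X_i$. These are the columns of $X$, $\hat X$ and $V$. Define

$$\pi(\ell)=\exp(-\ell),\quad \ell_n=\log(3n)\quad\text{under (G)};\qquad \pi(\ell)=\ell^{-m/2},\quad \ell_n=n^{2/m}\quad\text{under (M)}.$$

The constants $c,C>0$ depend only on $h,p,K,m$, and $C_\delta$ may also depend on $\delta$.

**Theorem 1 (Uniform Detrending Error).** *Under DGP and TREND, for all $i$, $T$ and $\ell\ge1$,*
$$P\Big(\sum_{t=1}^T(\hat x_{it}-x_{it})^2>C\ell\Big)\le C\pi(\ell).$$
*In particular, $E|V_i|^2\le C$ and $\max_{i\le n}|V_i|^2=O_p(\ell_n)$.*

The bound has no factor $\log T$ and does not depend on the roots or the drifts. The order $\log n$ is attained by independent Gaussian random walks, because $|V_i|^2\ge T^{-1}(\sum_tx_{it})^2$.

## 3 Theoretical Results

As in Xi (2023), the outcome satisfies $y_t=x_t'\beta+u_t$, or $Y=X\beta+U$. The estimators minimize

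$$|Y-\hat Xb|^2+\lambda\sum_{j=1}^nw_j|b_j|. \tag{2}$$

LASSO is the case $w_j\equiv1$. Let $S$ be the support of $\beta$, with $s\ge1$ elements. Put $\nu=\operatorname{sign}(\beta_S)$, $\beta_{\min}=\min_{j\in S}|\beta_j|$ and $\Omega=Ex_tx_t'$. The *oracle estimator* $\hat\beta^o$ is OLS of $Y$ on $\hat X_S$, extended by zeros.

### 3.1 LASSO with Growing n and T

#### 3.1.1 Assumptions for LASSO

**Assumption (DESIGN).** *The following hold, with $(a_t)$ and $(a_{it})$ ranging over finite arrays.*

(i) $Ex_tu_t=0$ *and* $\operatorname{Var}(\sum_ta_tu_t)\le\sigma^2\sum_ta_t^2$.

(ii) *The smallest eigenvalue of $\Omega_{SS}$ is at least $1/K$.*

(iii) $\operatorname{Var}(\sum_{i\in S}\sum_ta_{it}e_{it})\le K\sum_{i\in S}\sum_ta_{it}^2$.

Part (i) allows serially correlated errors, as in multi-step forecasting, and feedback from errors to future predictors. Part (iii) bounds the spectrum of the relevant block only. The irrelevant predictors may share strong factors.

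**Assumption (IC).** $|\Omega_{S^cS}\Omega_{SS}^{-1}\nu|_\infty\le1-\eta$ *for some $\eta\in(0,1]$.*

This is the population irrepresentable condition. Finally, set

$$\kappa=\sigma+|\beta|,\qquad H=|\Omega_{SS}^{-1}\nu|_\infty,\qquad r_T=\sqrt{\frac{\ell_n}T}+\frac sT .$$

The scale $\kappa$ includes $|\beta|$ because the regressors are measured with error, as in Loh and Wainwright (2012).

#### 3.1.2 Main Results for LASSO

**Theorem 2 (Sign Consistency for LASSO).** *For each $\delta\in(0,1)$ there is a $C_\delta$ with the following property. Suppose DGP, TREND, DESIGN and IC hold, and under (M) suppose $T\ge C_\delta s^2$. If*
$$\frac{C_\delta\kappa r_T}{\eta}\le\frac\lambda T\le\frac{\beta_{\min}}H,$$
*then with probability at least $1-\delta$ the LASSO solution is unique and its sign vector is $\operatorname{sign}(\beta)$.*

For a fixed model, the theorem applies whenever $\lambda/\sqrt T\to\infty$ and $\lambda/T\to0$. This is the range in Theorem 1 of Xi (2023).

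Call a model *balanced* if $\kappa\le K\sqrt s\,\beta_{\min}$, $H\le K$ and $\eta\ge1/K$. For balanced models under (G), a suitable $\lambda$ exists as soon as

$$T\ge C_\delta\big(s\log(3n)+s^{3/2}\big). \tag{3}$$

### 3.2 Adaptive LASSO with Growing n and T

#### 3.2.1 Assumptions

I consider arbitrary data-dependent weights, and also the explicit multi-stage weights of Zhang (2013). For the latter, $\hat\beta^{(1)}$ is a LASSO solution, and $\hat\beta^{(k+1)}$ minimizes (2) with $w_j=\mathbb 1\{|\hat\beta_j^{(k)}|\le\tau\}$. Only the explicit weights need the next assumption.

**Assumption (DESIGN′).** *The smallest eigenvalue of $\Omega$ is at least $1/K$. In addition, either* (a) *case (G) applies and DESIGN (iii) holds for every set of $s$ series, or* (b) $T\ge C_\delta s^2\ell_{n^2}$.

#### 3.2.2 Main Results for Adaptive LASSO

**Theorem 3 (Sign Consistency for Adaptive LASSO).** *For each $\delta\in(0,1)$ there is a $C_\delta$ with the following property. Suppose DGP, TREND and DESIGN hold and $\beta_{\min}\ge C_\delta\kappa r_T$. Under (M), suppose $T\ge C_\delta s^2$. Then each statement below holds with probability at least $1-\delta$.*

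(i) *For all $\lambda>0$ and all nonnegative weights satisfying*
$$C_\delta\Big(\kappa r_T+\frac\lambda T|w_S|\Big)\le\min\Big\{\beta_{\min},\ \frac\lambda T\min_{j\notin S}w_j\Big\}, \tag{4}$$
*the minimizer of (2) is unique and its sign vector is $\operatorname{sign}(\beta)$.*

(ii) *If DESIGN′ holds, $\lambda/T\ge C_\delta\kappa r_T$ and $C_\delta\lambda/T\le\tau\le\beta_{\min}/3$, then $\hat\beta^{(k)}=\hat\beta^o$ for all $k>1+\log_2s$, and $\operatorname{sign}(\hat\beta^o)=\operatorname{sign}(\beta)$.*

To compare with Theorem 3 of Xi (2023), take case (M) with bounded $\sigma$. Her bounded coefficients and her conditions WEIGHTS and REG make the left side of (4) $O(n^{1/m}\sqrt{s/T})$. Together with her lower bound on $\beta_{\min}$, they make the right side of larger order. Part (i) therefore gives her conclusion for the present class without her assumption ESTIMATION′. When $|\beta|$ is bounded, it also permits coefficients smaller by a factor $\sqrt s$. Under (G), it permits exponentially many predictors and $s\gg\sqrt T$. Part (ii) removes the assumption on the weights as well.

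The two sets of assumptions are not nested. Hers are high-level and allow, for example, conditionally heteroskedastic errors that are not linear processes.

## 4 The Cost of Detrending: A Random Walk Example

The term $\sqrt{\log n/T}$ is needed by every estimator, by a standard argument (see Wainwright, 2009b). Take independent standard Gaussian random walks and independent $N(0,1)$ errors. Let $s-1$ known coefficients equal $s^{-1/2}$, and let one more equal $\theta>0$ in any of the other $N=n-s+1\ge16$ positions. The Kullback–Leibler divergence between two such models is $hT\theta^2$. If $\theta^2\le\log N/(4hT)$, Fano's inequality gives a worst-case error probability of at least $1/2$.

The term $s/T$ needs a new example. Let $k=k_T$ satisfy $k/\sqrt T\to\infty$ and $k/T\to0$, and index $n\ge2k+1$ series from $0$. Let $\iota\in\mathbb R^{2k}$ have all entries $(2k)^{-1/2}$. Let $\gamma$ be $\iota$ with the signs of its last $k$ entries reversed. With independent $N(0,1)$ variables $\varepsilon_{it}$ and $I=\{1,\dots,2k\}$, set

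$$z_{it}-z_{i,t-1}=\begin{cases}\varepsilon_{0t}+\sum_{j\in I}\gamma_j\varepsilon_{jt},&i=0,\\ \varepsilon_{it}+\mu/\sqrt T,&1\le i\le k,\\ \varepsilon_{it}-\mu/\sqrt T,&k<i\le2k,\\ \varepsilon_{it},&i>2k.\end{cases}$$

Let $\beta_I=2\iota+\gamma$ and $\beta_0=-\theta$ with $0\le\theta\le1$, and let the other coefficients be zero. The errors are i.i.d. $N(0,\sigma^2)$ with $0\le\sigma\le1$, independent of the predictors. All the named assumptions hold in case (G) with an absolute $K$, and $\eta=1$, $H\le2$, $\kappa\le4$.

**Theorem 4 (Sharpness).** *For any $h$ and $p$ there are $\mu,c>0$ such that, in this example, the following hold with probability tending to one.*

(i) *If $0<\theta\le ck/T$, no LASSO solution at any $\lambda\ge0$ has the sign vector of $\beta$. Neither does $\hat\beta^o$.*

(ii) *If $\theta=0$ and $T\le ck^{3/2}$, no LASSO solution at any $\lambda\ge0$ has the sign vector of $\beta$.*

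(iii) *If $\sigma=0$, $k\log n=o(T)$ and $\hat X$ is replaced by $X$, then in both cases the oracle estimator equals $\beta$, and LASSO has the correct signs for all sufficiently small $\lambda>0$.*

Suppose $n\ge2s$ and $s=o(T)$. Part (i) and the Fano bound show that $r_T$ is the exact worst-case order of the signal that LASSO needs under (G). The same is true for the conclusion of Theorem 3(ii). Part (ii) and the Fano bound with $\theta=s^{-1/2}$ show that (3) is necessary up to a constant. The failures hold simultaneously for all $\lambda$, so data-driven tuning does not help. By part (iii), they are caused by the detrending step.

## 5 Conclusion

Automatic detrending supports variable selection among exponentially many predictors of unknown persistence. With sub-Gaussian shocks and $\kappa$ of order $\sigma$, it attains the optimal order of signal strength as long as $s=O(\sqrt{T\log n})$. Beyond that point, accumulated first-stage bias sets the threshold $s/T$. My lower bound of order $s/T$ covers LASSO and the oracle estimator, and I do not claim it for every estimator. Nor do I claim that the rates under (M) are optimal.

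## Appendix

## A Proofs

Notation introduced within a subsection is local to it unless it is referred to later. Call a random vector *regular* if its entries lie in the closed span of the $\varepsilon_k$ and its covariance matrix is at most $C$ times the identity. Put $\bar\lambda=\lambda/(2T)$ and $\hat\Omega=\hat X'\hat X/T$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $D_j=\xi_j'A_j\tilde\xi_j-E\xi_j'A_j\tilde\xi_j$ for $j\le k$, with regular vectors $\xi_j,\tilde\xi_j$ and nonrandom matrices $A_j$. For $\ell\ge1$, with probability at least $1-C\pi(\ell)$,*
$$\Big(\sum_jD_j^2\Big)^{1/2}\le C\sqrt k\max_j\big(\sqrt\ell\|A_j\|_F+\ell\|A_j\|\big).$$

*Proof.* Consider a centered quadratic form in finitely many $\varepsilon_k$, with matrix $A$. Under (G), its $L^q$ norm is at most $C(\sqrt q\|A\|_F+q\|A\|)$ for $q\ge2$. This is the moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Under (M), its $L^m$ norm is at most $C\|A\|_F$ (Whittle, 1960, Theorem 2).

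A regular vector equals $B\varepsilon$ with $\|B\|\le C$. By truncation and Fatou's lemma, the same bounds therefore hold for $D_j$. Minkowski's inequality gives $\|(\sum_jD_j^2)^{1/2}\|_{L^q}\le\sqrt k\max_j\|D_j\|_{L^q}$. Apply Markov's inequality with $q=2\ell$ or $q=m$. □

For the rest of this subsection I drop the index $i$. I identify a power series in $\zeta$ with its coefficient sequence, and norms refer to that sequence.

For $|\rho|\le1$, let $B_\rho(\zeta)=(\zeta-\bar\rho)/(1-\rho\zeta)$. This function has modulus one on the unit circle and satisfies $|B_\rho|_1\le3$. It is constant if $|\rho|=1$. If $|\rho|<1$, multiplication by $B_\rho$ is an isometry of the square-summable power series onto the orthogonal complement of $(1-\rho\zeta)^{-1}$. Hence, for $\rho_1,\dots,\rho_k$ in the open disc, the classical Takenaka–Malmquist functions

$$b_j=\frac{\omega_j}{1-\rho_j\zeta}\prod_{l<j}B_{\rho_l},\qquad\omega_j=(1-|\rho_j|^2)^{1/2},$$

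are an orthonormal basis of $\{a/\prod_{j\le k}(1-\rho_j\zeta):\deg a<k\}$. The orthogonal complement of this space consists of the square-summable multiples of $\prod_jB_{\rho_j}$. For a type I series, let $\mathcal K$ be this space for the $p-d$ values $\rho_j$ in the open disc.

**Lemma 2.** *$x_t=\psi(L)e_t$ with $|\psi|_1\le C$.*

*Proof.* For type II, $\psi$ is the optimal filter itself, a polynomial of degree below $h+p$. Comparison with a fixed admissible filter gives $\operatorname{Var}(x_t)\le C$. DGP (iii) then bounds $|\psi|$, and hence $|\psi|_1$.

For type I, let $\psi_0$ consist of the first $h$ terms of $1/\phi$, so that $|\psi_0|_1\le C$. The filter $\psi_0\phi$ is admissible. Every admissible filter differs from it by $\zeta^h\Lambda a$ with $\deg a<p-d$. Thus $\psi=\psi_0-\zeta^h\sum_j\alpha_jb_j$, where $\alpha$ solves the normal equations $\Gamma\alpha=v$ for projecting $\psi_0(L)e_t$ on the variables $b_j(L)e_{t-h}$.

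We have $|b_j|_\infty\le C\omega_j$ and $|b_j|_1\le C/\omega_j$. For any two filters and any two dates,
$$|\operatorname{Cov}(a(L)e_t,\tilde a(L)e_{t'})|\le K|a|_\infty|\tilde a|_1.$$
With $D=\operatorname{diag}(\omega_j)$, it follows that $D^{-1}\Gamma D$ and $D^{-1}v$ have bounded entries. Orthonormality and the lower bound on the spectral density give $\det(D^{-1}\Gamma D)=\det\Gamma\ge c$. By Cramer's rule, $|\alpha_j|\le C\omega_j$. Hence $|\alpha_jb_j|_1\le C$. □

It follows that $X_i$ is regular. Under DESIGN (iii), so is $X_Sa$ for nonrandom $|a|\le C$. Moreover, the sequence $\gamma_l=Ex_te_{t-h-l}$, $l\ge0$, satisfies $|\gamma|_1\le C$. For type I, the normal equations say that $\gamma\perp\mathcal K$.

For an integer $q\ge1$ and a real polynomial $a$ of degree below $p$, define

$$g=a/\phi,\qquad\Phi(\zeta)=\prod_{j=1}^p(1-\rho_j^q\zeta^q),\qquad G=\Phi g.$$

Then $|\Phi|_1\le2^p$, and $G$ is a real polynomial of degree below $pq$. Its first $q$ coefficients are those of $g$. The next lemma shows that the orthogonality of the forecast error survives truncation, uniformly in the roots.

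**Lemma 3.** *For a type I series and integers $1\le q_0\le q$,*
$$\Big|\sum_{l<q_0}(q_0-l)g_l\gamma_l\Big|\le C\sqrt q\,|G|.$$

*Proof.* Put $\vartheta=\exp(-1/q)$, $\tilde g_l=\vartheta^lg_l$ and $\chi_l=\vartheta^{-l}(q_0-l)_+/q$. The sum equals $q\langle\chi\tilde g,\gamma\rangle$, where $\chi\tilde g$ is the termwise product. We have $|\chi_l|\le3$ and $|\chi_{l+k}-\chi_l|\le3\min(k/q,1)\le3\sqrt{k/q}$. Also, $\tilde g(\zeta)=G(\vartheta\zeta)/\Phi(\vartheta\zeta)$, and the denominator has modulus at least $(1-\vartheta^q)^p\ge c$ on the unit circle. Thus $|\tilde g|\le C|G|$.

Let $B=\prod_{j\le p}B_{\rho_j}$ and $\tilde B=\prod_{j\le p}B_{\vartheta\rho_j}$. Both have real coefficients. Since $\gamma\perp\mathcal K$, we can write $\gamma=B\gamma^\circ$ for a power series $\gamma^\circ$. On the unit circle $\gamma^\circ=\bar B\gamma$, so $|\gamma^\circ|_1\le C$.

For $0\le r'<r\le1$, direct summation gives
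$$|B_r-B_{r'}|^2=\frac{2(r-r')^2}{1-rr'}\le2(r-r').$$
By rotation and telescoping, $|B-\tilde B|\le Cq^{-1/2}$. Hence $|\langle\chi\tilde g,(B-\tilde B)\gamma^\circ\rangle|\le Cq^{-1/2}|G|$.

Finally, $\tilde g=a(\vartheta\zeta)/\prod_j(1-\vartheta\rho_j\zeta)$ is orthogonal to $\zeta^l\tilde B$ for every $l\ge0$. Write $\tilde B_{[k]}$ for the coefficients of $\tilde B$. Then
$$\langle\chi\tilde g,\tilde B\gamma^\circ\rangle=\sum_l\gamma_l^\circ\sum_k\tilde B_{[k]}(\chi_{l+k}-\chi_l)\tilde g_{l+k}.$$
The sum $\sum_kk\tilde B_{[k]}^2$ is the winding number of $\tilde B$ on the unit circle, which is $p$. By Cauchy–Schwarz, each inner sum is at most $3\sqrt{p/q}\,|\tilde g|$ in absolute value. □

Let $\mathcal W\subset\mathbb R^T$ be the span of the regressors in (1). Since $(z_t-x_t)_{t\le T}$ lies in $\mathcal W$, the error $V$ is the projection of $X$ on $\mathcal W$. Let $e$ stack $e_t$ for $2-h-p\le t\le T$.

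The next lemma splits each element of $\mathcal W$ into a part in a small fixed subspace and a part that concentrates. Blocking and long-lag filters have been used for non-explosive linear systems by Simchowitz et al. (2018, 2019).

**Lemma 4.** *Let $1\le\ell\le cT$. There are a nonrandom subspace $\mathcal D$ of dimension at most $C\ell$ and nonrandom matrices $R_1,\dots,R_p$, with $\|R_k\|_F\le1$ and $\|R_k\|\le\ell^{-1/2}$, for which the following holds with probability at least $1-C\pi(\ell)$. Every $f\in\mathcal W$ can be written as $f=f^\circ+\sum_k\alpha_kR_ke$, where $f^\circ\in\mathcal D$ and*
$$|f^\circ|+|\alpha|\le C|f|,\qquad\Big|\sum_k\alpha_kE[X'R_ke]\Big|\le C\sqrt\ell\,|f|.$$

*Proof.* Let $q=\lfloor T/(M\ell)\rfloor$, where $M$ is a large constant and $\ell\le T/M$. Write $f_t=\text{const}+a(L)z_{t-h}$ with $\deg a<p$. The quantity $N(a)=\sqrt T|G|$ is a Euclidean norm on such polynomials. For both types,

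$$\phi(L)z_t-e_t\ \text{ is a polynomial in $t$ of degree at most $p$.} \tag{5}$$

*Step 1: $N(a)\le C|f|$.* Since $\Phi a=G\phi$, (5) shows that for $pq<t\le T$, $\Phi(L)f_t$ equals $G(L)e_{t-h}$ plus a polynomial of degree at most $p$. Write the vector of values $G(L)e_{t-h}$ as $A_ae$, and let $\Pi$ project out these polynomials. Then $2^p|f|\ge|\Pi A_ae|$. We have
$$\|A_a\|_F^2=(T-pq)|G|^2,\qquad\|A_a\|^2\le|G|_1^2\le pq|G|^2\le\frac{pN(a)^2}{M\ell}.$$
For large $M$, therefore, $\|\Pi A_a\|_F^2\ge\|A_a\|_F^2-(p+1)\|A_a\|^2\ge N(a)^2/2$. So $E|\Pi A_ae|^2\ge N(a)^2/(2K)$.

Apply Lemma 1 to the $p^2$ matrices $A_a'\Pi A_{\tilde a}$, with $a$ and $\tilde a$ in an $N$-orthonormal basis. It shows that, simultaneously for all $a$, $|\Pi A_ae|^2$ is within $CM^{-1/2}N(a)^2$ of its mean. This $C$ does not depend on $M$. Fixing $M$ large proves the claim.

*Step 2: the splitting.* Cut the sample into at most $C\ell$ consecutive blocks of length $q$, the last possibly shorter. If $t$ is in position $j\ge1$ of its block, set
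$$(R_ae)_t=\sum_{l<j}g_le_{t-h-l}.$$
Then $\|R_a\|_F\le N(a)$ and $\|R_a\|\le\sqrt q|G|\le N(a)/\sqrt\ell$. Let $R_1,\dots,R_p$ correspond to the orthonormal basis, and let $\alpha$ be the coordinates of $a$, so that $|\alpha|=N(a)$.

At positions $j>p$ we have $\phi(L)(R_ae)_t=a(L)e_{t-h}$. Put $f^\circ=f-R_ae$. By (5), within each block $\phi(L)f_t^\circ$ is a polynomial of degree at most $p$ at those positions. The vectors with this property form a nonrandom space $\mathcal D$, with at most $2p+1$ dimensions per block. Lemma 1 with $A=R_k'R_k$ gives $|R_ke|\le C$. Hence $|f^\circ|\le C|f|$.

*Step 3: the mean.* Consider the nonrandom linear functional $\mathcal M(a)=E[X'R_ae]$. A block of length $q_0$ contributes $\sum_{l<q_0}(q_0-l)g_l\gamma_l$ to it. For type I, Lemma 3 gives
$$|\mathcal M(a)|\le C\ell\sqrt q|G|\le C\sqrt\ell N(a)\le C\sqrt\ell|f|.$$

For type II we have $g=G=a$, so $|\mathcal M(a)|\le T|\langle a,\gamma\rangle|+C\ell|a|$. The last term is at most $C\sqrt\ell N(a)$. Expand $a=\sum_{j<p}v_j(1-\zeta)^j$ and put $v=(v_0,\dots,v_{d-1})$. The normal equations eliminate the terms with $j\ge d$, so $|\langle a,\gamma\rangle|\le C|v|$.

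By Lemma 1 we may assume $|e|^2\le CT$. The polynomial $P(t)=f_t-a(L)e_{t-h}$ then satisfies $\sum_{t=1}^TP(t)^2\le C|f|^2$. Up to a constant, $P(t)=\sum_{j<d}v_j(1-L)^jQ(t-h)$. The map from $v$ to the nonconstant coefficients $P_1,\dots,P_d$ is triangular, with bounded entries and a diagonal bounded away from zero. The Gram matrix $(T^{-1}\sum_t(t/T)^{j+l})_{0\le j,l\le p}$ is uniformly positive definite for $T>p$. Hence
$$\sum_tP(t)^2\ge cT\sum_jT^{2j}P_j^2\ge cT^3|v|^2.$$
So $T|\langle a,\gamma\rangle|\le C|f|$, which completes the proof. □

*Proof of Theorem 1.* Let $\ell\le cT$, and let $P_{\mathcal D}$ be the projection on $\mathcal D$. By Lemma 1, with probability at least $1-C\pi(\ell)$, both $|P_{\mathcal D}X|$ and all $|X'R_ke-EX'R_ke|$ are at most $C\sqrt\ell$. Lemma 4 with $f=V$ then gives
$$|V|^2=X'V\le C\sqrt\ell\,|V|.$$
If $\ell>cT$, Lemma 1 gives $|V|^2\le|X|^2\le C(T+\ell)\le C\ell$ with the same probability. Integrating the tail and taking a union bound give the last two claims. □

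### A.2 Proof of Theorem 2

Theorem 1 and Cauchy–Schwarz bound $|V_S'\xi|$ only by a multiple of $\sqrt{sT}$. The following lemma removes the dependence on $s$. Let $\mathcal E$ be the event that, for every $i\le n$, the conclusion of Lemma 4 holds and $|V_i|^2\le C\ell$. Its complement has probability at most $Cn\pi(\ell)$.

**Lemma 5.** *If $s\ell\le cT$ and $\xi\in\mathbb R^T$ is regular, then*
$$P\big(\mathcal E\cap\{|V_S'\xi|>C\sqrt{\ell T}\}\big)\le C\pi(\ell).$$

*Proof.* Put $\varrho_{ik}=E\xi'R_{ik}e_i$. On $\mathcal E$, Lemma 4 with $f=V_i$ gives
$$|V_S'\xi|^2\le C\ell\sum_{i\in S}\Big(|P_{\mathcal D_i}\xi|^2+\sum_k(\xi'R_{ik}e_i-\varrho_{ik})^2+\sum_k\varrho_{ik}^2\Big).$$
By Lemma 1, the first two terms sum to at most $Cs\ell$ with probability at least $1-C\pi(\ell)$. For the third, Cauchy–Schwarz and DESIGN (iii) give
$$\sum_{i\in S,k}\varrho_{ik}^2=E\Big[\xi'\sum_{i\in S,k}\varrho_{ik}R_{ik}e_i\Big]\le C\sqrt T\Big(\sum_{i\in S}\Big\|\sum_k\varrho_{ik}R_{ik}\Big\|_F^2\Big)^{1/2}\le C\sqrt T\Big(\sum_{i\in S,k}\varrho_{ik}^2\Big)^{1/2}.$$
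So this sum is at most $CT$. □

Below, $\lesssim$ hides a constant that may depend on $\delta$.

**Lemma 6.** *Suppose $T\ge C_\delta s\ell_n$, and under (M) also $T\ge C_\delta s^2$. For a nonrandom $b\in\mathbb R^s$ with $|b|\le2\kappa$, define*
$$D=T^{-1}\hat X'(Y-\hat X_Sb)-\Omega_{\cdot S}(\beta_S-b),\qquad\Delta=\hat\Omega_{SS}^{-1}D_S,\qquad F=D-\hat\Omega_{\cdot S}\Delta.$$
*With probability at least $1-\delta$, we have $\|\hat\Omega_{SS}^{-1}\|\le4K$, $\max_j|\hat\Omega_{Sj}|\lesssim1$, $F_S=0$ and*
$$|\Delta|_\infty+|F|_\infty\lesssim\kappa r_T.$$

*Proof.* Take $\ell$ to be a multiple of $\ell_n$ large enough that $n\pi(\ell)$ is a small multiple of $\delta$. Let $1_j$ be the $j$th unit vector. Padding with zeros, define
$$a_j=\Omega_{SS}^{-1}1_j\quad(j\in S),\qquad a_j=1_j-\Omega_{SS}^{-1}\Omega_{Sj}\quad(j\notin S).$$
Since $|\Omega_{SS}^{-1}\Omega_{Sj}|^2\le K\Omega_{jj}$, we have $|a_j|\le C$, and each $Xa_j$ is regular. Put $\xi=U+X_S(\beta_S-b)$. Then $\xi/\kappa$ is regular, and

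$$TD=Z-V'\xi+X'V_Sb-V'V_Sb,\qquad Z=X'\xi-EX'\xi. \tag{6}$$

Let $\Gamma=X'X-T\Omega$. Let $s_*=s+\ell$ under (G) and $s_*=s\ell$ under (M). With probability at least $1-\delta$, the following hold for all $j$:

(a) $|V_j|^2\lesssim\ell$, $\ \|V_S\|_F^2\lesssim s$, $\ |X_j|^2\lesssim T$ and $|\xi|^2\lesssim\kappa^2T$;

(b) $|V_S'\xi|\lesssim\kappa\sqrt{\ell T}$ and $|V_S'Xa_j|\lesssim\sqrt{\ell T}$;

(c) $|a_j'Z|\lesssim\kappa\sqrt{\ell T}$ and $|Z_S|\lesssim\kappa\sqrt{sT}$;

(d) $\|\Gamma_{SS}\|\le T/(2K)$ and $|\Gamma_{S\cdot}a_j|\lesssim\sqrt{s_*T}$.

Here (a) follows from Theorem 1, Markov's inequality and Lemma 1, and (b) follows from Lemma 5. Part (c) follows from Lemma 1, with a large constant in place of $\ell$ for the second bound. For (d) under (G), use a $1/4$-net of the unit sphere of $\mathbb R^s$ with at most $9^s$ points, and Lemma 1 with $\ell+5s$ in place of $\ell$. Under (M), Lemma 1 with $k=s^2$ and a constant $\ell$ gives $\|\Gamma_{SS}\|_F\lesssim s\sqrt T$, and with $k=s$ it gives the second bound.

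By (a) and (d), $\|X_S\|+\|\hat X_S\|\lesssim\sqrt T$. The smallest singular value of $\hat X_S$ is at least $\sqrt{T/(2K)}-\|V_S\|_F\ge\sqrt{T/(4K)}$. This proves the first two claims, and $F_S=0$ by definition.

We also have $|Xa_j|\lesssim\sqrt T$ and $|Va_j|\lesssim\sqrt{s+\ell}$. Bounding the four terms in (6) gives
$$|a_j'D|\lesssim\frac\kappa T\big(\sqrt{\ell T}+\sqrt{s(s+\ell)}\big)\lesssim\kappa r_T,\qquad|\Delta|\lesssim|D_S|\lesssim\kappa\sqrt{s/T}.$$
Next, $T(\hat\Omega-\Omega)=\Gamma-V'X-\hat X'V$, so $|(\hat\Omega-\Omega)_{S\cdot}a_j|\lesssim\sqrt{s_*/T}$.

By the choice of $a_j$ and since $F_S=0$,
$$a_j'D-a_j'(\hat\Omega-\Omega)_{\cdot S}\Delta=a_j'F+a_j'\Omega_{\cdot S}\Delta=\begin{cases}\Delta_j,&j\in S,\\F_j,&j\notin S.\end{cases}$$
In absolute value the left side is $\lesssim\kappa(r_T+\sqrt{ss_*}/T)\lesssim\kappa r_T$. The last step uses $s\le T$ under (G) and $s^2\le T$ under (M). □

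*Proof of Theorem 2.* I use the primal-dual construction of Wainwright (2009a). Since $sH\ge\nu'\Omega_{SS}^{-1}\nu\ge cs$, the hypothesis makes $\beta_{\min}$ exceed a large multiple of $\kappa r_T$. As $\kappa\ge\sqrt s\,\beta_{\min}$, it follows that $T$ exceeds a large multiple of $s\ell_n$. So Lemma 6 is available.

Take $b=\beta_S-\bar\lambda\Omega_{SS}^{-1}\nu$. Then $|b-\beta_S|_\infty\le\beta_{\min}/2$, so $|b|\le2\kappa$. On the event of Lemma 6, $b+\Delta$ has sign vector $\nu$, and
$$T^{-1}\hat X'\big(Y-\hat X_S(b+\Delta)\big)=\bar\lambda\Omega_{\cdot S}\Omega_{SS}^{-1}\nu+F.$$
This vector of scores equals $\bar\lambda\nu$ on $S$. Off $S$, its entries are at most $\bar\lambda(1-\eta)+|F|_\infty<\bar\lambda$ in absolute value. These are the optimality conditions for $b+\Delta$ extended by zeros.

All minimizers have the same fitted values, so the strict inequality forces them all to vanish off $S$. Uniqueness follows because $\hat\Omega_{SS}$ is invertible. □

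### A.3 Proof of Theorem 3

As above, the bound on $\beta_{\min}$ makes Lemma 6 available. With $b=\beta_S$, it gives
$$|\hat\beta^o-\beta|_\infty+|F|_\infty\lesssim\kappa r_T,\qquad F=T^{-1}\hat X'(Y-\hat X\hat\beta^o).$$

*Part (i).* The vector $\hat\beta_S^o-\bar\lambda\hat\Omega_{SS}^{-1}(w_j\nu_j)_{j\in S}$ is within $4K\bar\lambda|w_S|$ of $\hat\beta^o_S$. By (4), its sign vector is $\nu$. Its scores equal $\bar\lambda w_j\nu_j$ on $S$. Off $S$ they are $\lesssim\kappa r_T+\bar\lambda|w_S|$ in absolute value, and hence strictly below $\bar\lambda w_j$. Conclude as in Theorem 2.

*Part (ii).* I first show that, with probability at least $1-\delta/2$,

$$|\hat Xv|^2\ge cT|v|^2\quad\text{whenever }|v|_1\le4\sqrt s|v|. \tag{7}$$

For $X$ the argument is standard (compare Basu and Michailidis, 2015). Let $\Gamma=X'X-T\Omega$.

Under DESIGN′ (a), apply Lemma 1 to at most $(9n)^{2s}$ pairs of net points. This gives $|a'\Gamma\tilde a|\lesssim\sqrt{s\ell_nT}$ for all $s$-sparse unit vectors $a,\tilde a$. Split $v$ into groups of $s$ coordinates in decreasing order of magnitude. The norms of the groups sum to at most $|v|+|v|_1/\sqrt s\le5|v|$. Hence $|v'\Gamma v|\lesssim\sqrt{s\ell_nT}|v|^2$.

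Under DESIGN′ (b), an entrywise bound gives $|v'\Gamma v|\lesssim s\sqrt{\ell_{n^2}T}|v|^2$.

In both cases $|Xv|^2\ge T|v|^2/(2K)$. Theorem 1 gives $|Vv|\le|v|_1\max_j|V_j|\lesssim\sqrt{s\ell_n}|v|$, which proves (7).

The remaining contraction follows Zhang (2013). For large $C_\delta$, with probability at least $1-\delta/2$, the oracle estimator has the correct signs, $\min_{j\in S}|\hat\beta_j^o|\ge2\tau$, and $|F|_\infty\le\bar\lambda/2$.

Let $J_k$ be the set of indices at which the weights used for $\hat\beta^{(k)}$ differ from $\mathbb 1\{j\notin S\}$. Thus $J_1=S$. Suppose $\#J_k\le s$, and put $v=\hat\beta^{(k)}-\hat\beta^o$. Comparing the objective at the two points gives
$$\frac{|\hat Xv|^2}{2T}\le\bar\lambda|v_{J_k}|_1-\frac{\bar\lambda}2|v_{S^c\setminus J_k}|_1.$$
Hence $|v|_1\le|v_S|_1+3|v_{J_k}|_1\le4\sqrt s|v|$, and (7) yields $|v|\le C\bar\lambda\sqrt{\#J_k}$.

Every $j\in J_{k+1}$ has $|v_j|\ge\tau$. Therefore $\#J_{k+1}\le|v|^2/\tau^2\le\#J_k/2$. For $k>1+\log_2s$, the set $J_k$ is empty and $v=0$. □

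### A.4 Proof of Theorem 4

**Lemma 7.** *There is a $\mu>0$ for which $\bar v=EV_1$ satisfies $\liminf_{T\to\infty}|\bar v|>0$.*

*Proof.* Let $f_t=T^{-1/2}(t/T-1/2)$, so $|f|\le1$. Let $P$ project on the constant and $(z_{1,t-h})_t$. The other regressors in (1) can be replaced by the matrix $\mathcal L$ with columns $(\varepsilon_{1,t-h-j})_t$, $0\le j\le p-2$.

I use the joint weak convergence of a scaled random walk and its stochastic integral to Brownian motion and the Itô integral (Hamilton, 1994, Proposition 17.1). It shows that $\|P\mathcal L\|$ and $|PX_1|$ are $O_p(1)$. Second moments give $f'\mathcal L=O_p(1)$, $\mathcal L'X_1=O_p(\sqrt T)$, and convergence of $\mathcal L'\mathcal L/T$ to the identity. By partitioned regression, $f'V_1=f'PX_1+o_p(1)$.

Let $W$ be a standard Brownian motion on $[0,1]$. Put $\bar W=W-\int W$, $b=1/\mu$ and $J(r)=r-\frac12+b\bar W(r)$. Since $x_{1t}=\sum_{l<h}\varepsilon_{1,t-l}$, the same convergence shows that $f'V_1$ tends in distribution to $h\Xi(b)$, where
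$$\Xi(b)=\frac{\int(r-\frac12)J\,dr\int J\,dW}{\int J^2\,dr}=\frac{(1+12bA)(N+bD)}{1+24bA+12b^2Q}.$$
Here $A=\int(r-\frac12)W\,dr$, $N=\int(r-\frac12)\,dW$, $D=\int\bar W\,dW$ and $Q=\int\bar W^2dr$. Theorem 1 bounds $E(f'V_1)^2$ uniformly in the drift. Hence $f'\bar v\to hE\Xi(b)$, and $\sup_{b>0}E\Xi(b)^2<\infty$.

Let $b\le1$. On the event $\{24b|A|+12b^2Q\le1/2\}$, the difference $\Xi(b)-N-b(D-12AN)$ is bounded by $b^2$ times a fixed polynomial in $|A|,|N|,|D|,Q$. These variables have all moments. The complementary event has probability $O(b^4)$, so by Cauchy–Schwarz it contributes $O(b^2)$ to the mean of the difference.

Now $EN=0$ and $ED=-E[W(1)\int W]=-1/2$. Since $A=\frac12\int r(1-r)\,dW$,
$$E[AN]=\tfrac12\int_0^1r(1-r)(r-\tfrac12)\,dr=0.$$
Thus $E\Xi(b)=-b/2+O(b^2)$, which is nonzero for large $\mu$. □

*Proof of Theorem 4.* Fix $\mu$ as in Lemma 7. By Theorem 1, $|\bar v|\le C$. The vectors $V_i$, $i\in I$, are independent and have bounded second moments. By symmetry, their means are $\bar v$ for $i\le k$ and $-\bar v$ for $i>k$. So for nonrandom $a$ of bounded norm,

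$$V_Ia=\sqrt{2k}\,(\gamma'a)\bar v+O_p(1) \tag{8}$$

in Euclidean norm. Let $X^*$ have entries $\sum_{l<h}\varepsilon_{0,t-l}$, so that $X_0=X_I\gamma+X^*$. Since $\gamma'\iota=0$ and $\gamma'\beta_I=1$, (8) gives
$$\xi:=\hat X_0-\hat X_I\gamma=X^*+\sqrt{2k}\,\bar v+O_p(1),\qquad\hat U:=Y-\hat X\beta=U+\sqrt{2k}\,\bar v+O_p(1).$$
The term shared by these two vectors is the source of the failure.

The net bound in Lemma 6 and $\|V_I\|_F^2=O_p(k)$ show that $\hat\Omega_{II}$ is within $o_p(1)$ of $h$ times the identity in operator norm. Also,
$$|\hat X_I'\bar v|\le|X_I'\bar v|+\|V_I\|_F|\bar v|=O_p(\sqrt k).$$
If $M$ projects out the columns of $\hat X_I$, it follows that $|M\bar v|^2=|\bar v|^2+o_p(1)$. Since $X^*$, $U$ and $\hat X_I$ are independent and $\sqrt T=o(k)$,

$$\hat X_0'M\hat U=\xi'M\hat U=2k|M\bar v|^2+O_p(\sqrt T)=2k|\bar v|^2+o_p(k). \tag{9}$$

Put $g=\hat X_I\hat\Omega_{II}^{-1}\iota$. Then $|g|=O_p(\sqrt T)$, and independence gives $X^{*\prime}g=O_p(\sqrt T)$. By (8), $\bar v'\hat X_I\iota=O_p(1)$. Hence $\bar v'g=h^{-1}\bar v'\hat X_I\iota+o_p(\sqrt k)=o_p(\sqrt k)$, and

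$$\hat X_0'g=T\gamma'\iota+\xi'g=o_p(k). \tag{10}$$

Neither (9) nor (10) involves $\lambda$.

Now suppose $\hat\beta$ is a LASSO solution for some $\lambda\ge0$ and has the sign vector of $\beta$. Let $\hat u=Y-\hat X\hat\beta$ and $\lambda^*=\sqrt{2k}\,\bar\lambda$. Optimality gives $\hat X_I'\hat u/T=\lambda^*\iota$ and $|\hat u|\le|Y|$. Hence $\lambda^*\le\|\hat X_I\||Y|/T\le C$ with probability tending to one. Moreover,
$$\hat u=M\hat U+(\beta_0-\hat\beta_0)M\hat X_0+\lambda^*g.$$
We have $\beta_0-\hat\beta_0\ge-\theta$. Also $|M\hat X_0|^2\le|X_0|^2\le3hT$ with probability tending to one. So by (9), (10) and Lemma 7, there is a $c_1>0$ such that

$$\frac{\hat X_0'\hat u}T\ge\frac{2c_1k}T-3h\theta\ge\frac{c_1k}T\qquad\text{whenever }\theta\le\frac{c_1k}{3hT}. \tag{11}$$

This holds on an event that does not depend on $\lambda$ and whose probability tends to one.

In case (i), $\hat\beta_0<0$, so optimality requires $\hat X_0'\hat u/T=-\bar\lambda\le0$. This contradicts (11). The oracle estimator satisfies the same equations with $\lambda=0$, so it cannot have the correct signs either.

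In case (ii), optimality requires $\hat X_0'\hat u/T\le\bar\lambda\le C/\sqrt k$. This contradicts (11) when $T\le ck^{3/2}$ and $c$ is small.

For (iii), $X_S$ has full column rank with probability tending to one, so OLS returns $\beta$. For small $\lambda>0$, the vector $\beta_S-\bar\lambda(X_S'X_S/T)^{-1}\nu$ has the correct signs. Its score at $j\notin S$ is $\bar\lambda$ times $X_j'X_S(X_S'X_S)^{-1}\nu$. Given $X_S$, this last variable is Gaussian with mean zero; for $j=0$ this uses $\gamma'\iota=0$. Its conditional variance is at most $h^2\nu'(X_S'X_S)^{-1}\nu=O_p(k/T)$. The largest absolute value over $j$ is therefore $O_p(\sqrt{k\log n/T})=o_p(1)$, and the optimality conditions hold strictly. □
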